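\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{The Passivity Criterion for Signed Nonlinear Networks:
A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work revisits a theorem of Chen, Zelazo, Wang and Shen on networks of
nonlinear integrators in which all edges but one are monotone and strictly
positive. The theorem considers the sum of the exceptional edge function and
the equivalent edge function of the remaining network. It asserts that, if this
sum is passive, then both the node inputs and the value of the sum tend to zero.
We show that this is false as printed, even for ten single integrators: the
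original proof applies LaSalle's principle, but the tension need not be bounded.
For continuous node and edge functions, we give a short proof of both conclusions
for every solution with bounded tension, which is the premise that the original
argument needs. The same proof covers all solutions if the edge functions are
uniformly continuous, or if the passive sum stays away from zero at infinity.
It uses a first derivative test, the balance of flow across a cut, and
Barbalat's lemma.
\end{abstract}
\begin{IEEEkeywords}
Cocontent, equivalent edge functions, passivity, signed networks.
\end{IEEEkeywords}

\section{Introduction}
A basic question about a network of cooperating agents is how much antagonism it
can tolerate. For linear protocols with one negative edge, the answer is given by
the effective resistance. The signed Laplacian is positive semi-definite exactly
when the magnitude of the negative weight is at most the effective conductance
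of the remaining network between the ends of that edge~\cite{ZB}. Geometric and
passivity-based proofs of this fact appear in~\cite{CKG}.

The work of Chen, Zelazo, Wang and Shen~\cite{CZWS} proposed a nonlinear version,
in which the effective conductance becomes an \emph{equivalent edge function}
and the inequality between weights becomes a passivity condition. This result,
Theorem~2 of~\cite{CZWS}, is the subject of the present paper. Its proof first
shows, by convexity and Tellegen's theorem, that operating points minimize the
cocontent of the positive subnetwork. It then identifies the minimum with the
integral of the equivalent edge function, and finally applies LaSalle's
invariance principle.

The cocontent is due to Millar~\cite{Millar}, and its use in the stability
analysis of circuits is classical~\cite{BM,CW}. More recently, \cite{SBH} derived
the relation between the minimum cocontent and the terminal flow for smooth,
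strongly convex edge cocontents. For single integrators with smooth odd couplings,
\cite[Sec.~3.1]{HDL} observed that the gradient structure makes every
\emph{bounded} orbit approach the equilibria. The invariance principle requires
such boundedness, and it is not established in~\cite{CZWS}. We are not aware of
another proof of the theorem, or of an earlier counterexample.

This gap cannot be closed under the printed hypotheses, so the theorem that we
prove is a corrected one. Our contributions, all for continuous node and edge
functions, are the following.
\begin{itemize}
\item[i)] We give a short proof of both conclusions of \cite[Theorem~2]{CZWS} for
solutions with bounded tension. The minimum cocontent theorem, the identification
of the minimum, and the invariance principle are not used.
\item[ii)] The same proof needs no assumption on the solution when the edge
functions are uniformly continuous, or when the passive sum stays away from zero
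at infinity.
\item[iii)] We construct a network that satisfies every printed hypothesis of the
theorem and violates both conclusions.
\end{itemize}

Section~\ref{sec:model} recalls the model and the original statement.
Section~\ref{sec:proof} contains the entire convergence proof. The counterexample,
on which that proof does not depend, is given in Section~\ref{sec:example}, and
Section~\ref{sec:end} concludes the paper.

\paragraph*{Preliminaries}
Let $\mathcal G=(\mathcal V,\mathcal E)$ be a finite connected graph with oriented
edges. Its incidence matrix $E$ has $[E]_{ik}=1$ if edge $k$ leaves node $i$,
$[E]_{ik}=-1$ if it enters $i$, and zeros elsewhere. We write $\mathbf e_i$ for
the $i$-th unit vector and $\|\cdot\|_1$, $\|\cdot\|_\infty$ for the usual norms.
We use \emph{Barbalat's lemma}: a uniformly continuous, integrable function on
$[0,\infty)$ tends to zero at infinity~\cite[Lemma~8.2]{Khalil}. References to
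statements of~\cite{CZWS} are to its arXiv version.

\section{Signed Nonlinear Networks}\label{sec:model}
In this section we recall the setting of~\cite{CZWS} and state the claim to be
examined.

\subsection{The Network Model}
The \emph{potential} $y\in\mathbb R^{|\mathcal V|}$ determines the \emph{tension}
$\zeta$, the \emph{flow} $\mu$ and the node input $u=u(y)$ by
\begin{equation}\label{eq:network}
\zeta=E^Ty,\qquad \mu_k=\psi_k(\zeta_k),\qquad u=-E\mu,
\end{equation}
where the edge functions $\psi_k:\mathbb R\to\mathbb R$ satisfy $\psi_k(0)=0$.
Thus $-\sum_{i\in S}u_i$ is the net flow out of a set of nodes $S$, and adding a
constant to all potentials changes none of $\zeta$, $\mu$, $u$. The nodes are
nonlinear integrators,
\begin{equation}\label{eq:node}
\dot y_i=\gamma_i(u_i),\qquad v\gamma_i(v)>0\ \text{ for all } v\ne0.
\end{equation}

Throughout, all $\psi_k$ and $\gamma_i$ are continuous. This is left implicit
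in~\cite{CZWS}, where the cocontent is differentiated and the invariance principle
is applied. A \emph{solution} is a $C^1$ solution of
\eqref{eq:network}--\eqref{eq:node} on a maximal interval $[0,T)$; uniqueness is
not needed.

A function $f$ is \emph{passive} if $sf(s)\ge0$ for all $s$. Edge $k$ is
\emph{strictly positive} if $s\psi_k(s)\ge\epsilon s^2$ for some $\epsilon>0$ and
all $s$.

\subsection{Equivalent Edge Functions}
Fix an edge $\hat k$, oriented from $p$ to $q$. We call a potential $h$ an
\emph{operating point} if $u_i(h)=0$ for all $i\ne p,q$. In these terms,
Definition~7 of~\cite{CZWS} reads as follows.

\begin{definition}\label{def:equivalent}
Suppose that for every $s\in\mathbb R$ there is an operating point with
$h_p-h_q=s$, and that its tension is uniquely determined by $s$. The
\emph{equivalent edge function} $\bar\psi_{pq}(s)$ is the net flow that leaves $p$
at this operating point through the edges other than $\hat k$.
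\end{definition}

Put $\phi=\psi_{\hat k}+\bar\psi_{pq}$. Every operating point $h$ then satisfies
\begin{equation}\label{eq:operating}
-u_p(h)=\phi(h_p-h_q).
\end{equation}

\begin{assumption}\label{asp}
The function $\psi_k$ is nondecreasing for every $k\ne\hat k$, the equivalent edge
function $\bar\psi_{pq}$ exists, and $\phi$ is passive.
\end{assumption}

Theorem~2 of~\cite{CZWS} concerns signed networks that satisfy
Assumption~\ref{asp} and in which $\hat k$ is the only edge that is not strictly
positive. It asserts that
\begin{equation}\label{eq:limits}
\lim_{t\to\infty}u(t)=0,\qquad
\lim_{t\to\infty}\phi(\zeta_{\hat k}(t))=0.
\end{equation}
The second quantity is written there as $\mu_{\hat k}(t)+\bar\mu_{pq}(t)$.

\section{Convergence of Signed Nonlinear Networks}\label{sec:proof}
We first prove two inequalities that hold at every potential, and then apply them
along a solution.

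\subsection{Cocontent Function}
As in~\cite{CZWS}, the Lyapunov function is the cocontent
\[
V(y)=\sum_{k\in\mathcal E}\int_0^{\zeta_k}\psi_k(s)\,ds,
\qquad \nabla V(y)=-u(y).
\]
We only need its sign, which the first derivative test provides.

\begin{lemma}\label{lem:sign}
Under Assumption~\ref{asp}, $V(y)\ge0$ for every $y$.
\end{lemma}
\begin{IEEEproof}
Suppose $V(y)<0$, where we may take $y_q=0$. Choose $\delta>0$ so that
$W(z)=V(z)+\delta z_p^2$ is negative at $y$. Let $h$ minimize $W$ on the cube
$\{z: z_q=0,\ \|z\|_\infty\le\|y\|_\infty\}$.

Let $i\ne p,q$. If $u_i(h)>0$, then some flow enters $i$, so $i$ has a neighbor
of higher potential. Raising $h_i$ slightly therefore stays in the cube, and it
lowers $W$. The case $u_i(h)<0$ is symmetric. Hence $h$ is an operating point.

If $h_p=0$, then edge $\hat k$ contributes nothing to $V(h)$, and $W(h)\ge0$.
Thus $h_p\ne0$, and~\eqref{eq:operating} gives
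\[
h_p\,\frac{\partial W}{\partial z_p}(h)=h_p\phi(h_p)+2\delta h_p^2>0.
\]
Moving $h_p$ toward zero now lowers $W$, a contradiction.
\end{IEEEproof}

\subsection{Flow Across a Cut}
The next inequality reduces the second limit in~\eqref{eq:limits} to the first.
Summing flows over a cut defined by the potentials is a familiar device from the
no-gain property of resistor networks~\cite{Wolaver}.

\begin{lemma}\label{lem:cut}
Under Assumption~\ref{asp}, $|\phi(y_p-y_q)|\le\|u(y)\|_1$ for every $y$.
\end{lemma}
\begin{IEEEproof}
Take an operating point $h$ with $h_p=y_p$ and $h_q=y_q$. The set
$S=\{p\}\cup\{i:y_i>h_i\}$ does not contain $q$, and $y_i-y_j\ge h_i-h_j$ whenever
$i\in S$ and $j\notin S$. Each edge across the cut therefore carries at least as
much flow out of $S$ at $y$ as at $h$. For $k\neq\hat k$ this is monotonicity, and
on $\hat k$ the two flows are equal. Hence
\[
\phi(y_p-y_q)=-\sum_{i\in S}u_i(h)\le-\sum_{i\in S}u_i(y)\le\|u(y)\|_1.
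\]
The set $\{p\}\cup\{i:y_i<h_i\}$ gives $\phi(y_p-y_q)\ge-\|u(y)\|_1$ in the same
way.
\end{IEEEproof}

\subsection{Convergence Analysis}
We can now prove the corrected theorem.

\begin{theorem}\label{thm:main}
Consider the network \eqref{eq:network}--\eqref{eq:node} with continuous $\psi_k$
and $\gamma_i$, and suppose Assumption~\ref{asp} holds. Then every solution exists
for all $t\ge0$ and satisfies
\begin{equation}\label{eq:energy}
\int_0^\infty\sum_{i\in\mathcal V}u_i\gamma_i(u_i)\,dt\le V(y(0)).
\end{equation}
Both limits in~\eqref{eq:limits} hold if either
\begin{itemize}
\item[i)] the tension $\zeta(t)$ of the solution is bounded, or
\item[ii)] all edge functions are uniformly continuous on $\mathbb R$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
Along a solution, $\dot V=-\sum_iu_i\gamma_i(u_i)\le0$. By Lemma~\ref{lem:sign},
the integral of this sum over $[0,T)$ is at most $V(y(0))$. Since
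$|\dot y_i|\le\max_{|v|\le1}|\gamma_i(v)|+u_i\gamma_i(u_i)$, the solution cannot
escape in finite time. This proves $T=\infty$ and~\eqref{eq:energy}.

The input $u(t)$ is bounded in case i) by continuity. In case ii), choose $r>0$ so
that changing $y_i$ by at most $r$ always changes $u_i$ by at most $1$. Then
\[
0\le V\big(y+r\,\mathrm{sign}(u_i)\mathbf e_i\big)\le V(y)-r(|u_i|-1),
\]
and so $|u_i(t)|\le1+V(y(0))/r$.

In both cases $\dot y$ is therefore bounded, and each $\psi_k$ is uniformly
continuous on the range of $\zeta_k(t)$. Thus $u_i(t)$ is bounded and uniformly
continuous, and so is $u_i\gamma_i(u_i)$. Barbalat's lemma and~\eqref{eq:energy}
give $u_i\gamma_i(u_i)\to0$. As $u_i$ is bounded, \eqref{eq:node} implies
$u_i\to0$. Lemma~\ref{lem:cut} gives the second limit.
\end{IEEEproof}

Case i) includes every solution to which the invariance argument of~\cite{CZWS}
applies. Case ii) allows all globally Lipschitz edge functions, as well as the
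power laws $w\,\mathrm{sign}(s)|s|^a$, $0<a<1$, used in the simulations
of~\cite{CZWS}. Strict positivity is needed in neither case.

\begin{remark}
The function $V$ and the formula for $\dot V$ are those of~\cite{CZWS}.
Lemma~\ref{lem:sign} replaces Lemma~2 and Proposition~4 of that paper. It does not
compute the minimum cocontent, and $\bar\psi_{pq}$ is never integrated or shown to
be continuous. In case i), even Lemma~\ref{lem:sign} is unnecessary
for~\eqref{eq:limits}, because $V$ is bounded along the solution. The proof then
consists of the formula for $\dot V$, Barbalat's lemma and Lemma~\ref{lem:cut}.
\end{remark}

\begin{remark}
Conditions i) and ii) serve only to make $u(t)$ bounded and uniformly continuous.
A continuous function that tends to zero has both properties. Hence, under
Assumption~\ref{asp}, these two properties are necessary and sufficient
for~\eqref{eq:limits}, and the last paragraph of the proof applies to every
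solution for which the original claim is true.
\end{remark}

Boundedness of the tension can often be read off from $\phi$. The next corollary
applies, in particular, when $s\phi(s)\ge\epsilon s^2$ for some $\epsilon>0$.

\begin{corollary}\label{cor:margin}
In the setting of Theorem~\ref{thm:main}, suppose that all edges $k\ne\hat k$ are
strictly positive and that $\liminf_{|s|\to\infty}|\phi(s)|>0$. Then every solution
has bounded tension and satisfies~\eqref{eq:limits}.
\end{corollary}
\begin{IEEEproof}
Choose $c,R>0$ with $|\phi(s)|\ge c$ for $|s|\ge R$. Let $\phi_0$ be the continuous
odd function that is zero on $[0,R]$, affine on $[R,R+1]$, and equal to $c$
afterwards. Assumption~\ref{asp} still holds with $\psi_{\hat k}-\phi_0$ in place
of $\psi_{\hat k}$. Lemma~\ref{lem:sign}, applied to that network, gives
\[
V(y)\ge\int_0^{\zeta_{\hat k}}\phi_0(s)\,ds\ge c\,(|\zeta_{\hat k}|-R-1).
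\]
Since $V$ does not increase, $\zeta_{\hat k}(t)$ is bounded, and so is its term in
$V$. Every other edge contributes at least $\epsilon\zeta_k^2/2$ to $V$, so its
tension is bounded too. Case i) applies.
\end{IEEEproof}

\section{A Counterexample}\label{sec:example}
We now show that \eqref{eq:limits} can fail under the hypotheses printed
in~\cite{CZWS}. The edge functions below alternate between nearly flat and nearly
vertical stretches. The tension advances on the former and the flow advances on
the latter, in both cases at little cost in cocontent. We first construct
functions $Z$ and $M$ that will parametrize the tension and the flow.

\begin{lemma}\label{lem:ZM}
There are increasing, piecewise linear bijections $Z,M:[0,\infty)\to[1,\infty)$,
with slopes at most $1.1$, such that:
\begin{itemize}
\item[i)] $M\ge Z/13$;
\item[ii)] for every $\tau\ge4$ there is $j\in\{1,4\}$ with
\begin{align}
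Z(\tau+j-5)+3Z(\tau+j)&<4Z(\tau),\label{eq:Z}\\
M(\tau)+3M(\tau+5)&<4M(\tau+j);\label{eq:M}
\end{align}
\item[iii)] there are arbitrarily large $\tau$ at which $M(\tau+5)-M(\tau)\ge1$
and ii) holds with a gap of at least $1/256$ in~\eqref{eq:M}.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
Set $Z(\tau)=M(\tau)=1+\tau$ on $[0,1]$. At each positive integer, each of the two
slopes either \emph{grows} (is multiplied by $1.1$) or \emph{shrinks} (is divided
by $4$). Repeat the following finite round forever:
\begin{enumerate}
\item both slopes shrink six times;
\item $Z'$ grows and $M'$ shrinks, until $Z'\ge1$;
\item both slopes shrink six times;
\item $M'$ grows and $Z'$ shrinks, until $M'\ge1$.
\end{enumerate}
No slope exceeds $1.1$. In one round, each slope has one growing run and at most
two shrinking runs. By summing geometric series, each function increases by at
least $1$ and by at most $1.1\,(11+2/3)<13$. During round $n$ we thus have
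$M\ge n+1$ and $n+1\le Z\le13n+2$. So both functions are unbounded and i) holds.

For $F\in\{Z,M\}$ and $\sigma\ge0$, put $d_i=F(\sigma+i)-F(\sigma+i-1)$. Then
\begin{multline}\label{eq:gap}
4F(\sigma+l)-F(\sigma)-3F(\sigma+5)\\
=(d_1+\dots+d_l)-3(d_{l+1}+\dots+d_5).
\end{multline}
For $l=4$ this is always positive, because $d_{i+1}\le1.1\,d_i$ and
$\sum_{i=1}^4 1.1^{-i}>3$. If $F'$ does not grow in $(\sigma,\sigma+5)$, then
$d_{i+1}=d_i/4$, and for $l=1$ the expression equals $d_1/256>0$.

Inequalities \eqref{eq:Z} and~\eqref{eq:M} say that \eqref{eq:gap} is positive for
$(F,\sigma,l)=(Z,\tau+j-5,5-j)$ and $(M,\tau,j)$, respectively. Hence $j=1$ works
if $M'$ does not grow in $(\tau,\tau+5)$, and $j=4$ works if $Z'$ does not grow in
$(\tau-1,\tau+4)$. One of these cases occurs, since a growth point of $Z'$ and a
growth point of $M'$ are more than six apart. This proves ii). For iii), let
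$\tau$ be the last growth point of $M'$ in a round. Then $j=1$ works and
$M(\tau+1)-M(\tau)\ge1$.
\end{IEEEproof}

\begin{proposition}\label{pro:example}
There is a connected network of ten single integrators $\dot y_i=u_i$, with odd and
locally Lipschitz edge functions, that has the following properties. All edges
$k\neq\hat k$ are strictly positive and strictly increasing, $\bar\psi_{pq}$ exists,
and $s\psi_{\hat k}(s)<0<s\phi(s)$ for all $s\ne0$. Nevertheless, one solution
satisfies $\zeta_{\hat k}(t)\to\infty$,
\[
\limsup_{t\to\infty}\|u(t)\|_\infty\ge1,\qquad
\limsup_{t\to\infty}\phi(\zeta_{\hat k}(t))\ge\tfrac1{128}.
\]
\end{proposition}
\begin{IEEEproof}
Define odd, increasing, piecewise linear bijections $\alpha,\beta$ of $\mathbb R$ by
\[
\alpha(Z(\tau))=M(\tau+5),\quad \beta(3Z(\tau))=M(\tau),\quad\tau\ge0,
\]
with $\alpha$ linear on $[0,1]$ and $\beta$ linear on $[0,3]$. By part i) of
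Lemma~\ref{lem:ZM}, both define strictly positive edges.

Besides $\hat k$, join $p$ to $q$ by eight paths of length two. Four paths
$p\to a_i\to q$ carry the functions $\alpha,\beta$ in this order, and four paths
$p\to b_i\to q$ carry $\beta,\alpha$. At an operating point, both edges of a path
have the same flow $m$, which is determined by
$\alpha^{-1}(m)+\beta^{-1}(m)=h_p-h_q$. Therefore
\[
\bar\psi_{pq}=8\,(\alpha^{-1}+\beta^{-1})^{-1}.
\]
Set $z_0=Z(4)$ and
\[
\psi_{\hat k}(4z)=-6\alpha(z)-2\beta(3z),\qquad z\ge z_0.
\]
Let $\tau\ge4$ and take $j$ from Lemma~\ref{lem:ZM}. The left side of~\eqref{eq:Z}
is $(\alpha^{-1}+\beta^{-1})(M(\tau+j))$, so
$\bar\psi_{pq}(4Z(\tau))>8M(\tau+j)$. With~\eqref{eq:M}, this yields
\begin{equation}\label{eq:passive}
\phi(4Z(\tau))>2\big[4M(\tau+j)-M(\tau)-3M(\tau+5)\big]>0.
\end{equation}
On $[0,4z_0]$ put $\psi_{\hat k}=-c\,\bar\psi_{pq}$, with $c$ chosen for continuity
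at $4z_0$. By~\eqref{eq:passive}, $0<c<1$. The odd extension of $\psi_{\hat k}$
then has all the stated properties.

Now take $(y_p,y_{a_i},y_{b_i},y_q)=z\,(2,1,-1,-2)$ with $z\ge z_0$, and put
$D(z)=\alpha(z)-\beta(3z)$. Every $\alpha$-edge has tension $z$ and every
$\beta$-edge has tension $3z$. Hence $u_{a_i}=-u_{b_i}=D(z)$ and
\[
u_p=-u_q=-4\alpha(z)-4\beta(3z)-\psi_{\hat k}(4z)=2D(z).
\]
So $\dot z=D(z)$, $z(0)=z_0$, gives a solution of the network. The function
$D(Z(\tau))=M(\tau+5)-M(\tau)$ is continuous, positive and bounded. Consequently
$z(t)$ exists for all $t\ge0$, increases to infinity, and passes through $Z(\tau)$
for every $\tau\ge4$. Part iii) of Lemma~\ref{lem:ZM} and~\eqref{eq:passive} give
the two lower bounds.
\end{IEEEproof}

Proposition~\ref{pro:example} contradicts both conclusions of
\cite[Theorem~2]{CZWS}. Since $s\phi(s)>0$ for $s\neq0$, it also contradicts the
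agreement statement in \cite[Corollary~5]{CZWS}.

\section{Concluding Remarks}\label{sec:end}
This work gave a short proof of the passivity criterion of~\cite{CZWS} for
continuous node and edge functions, under any one of three conditions: bounded
tension, uniformly continuous edge functions, or a passive sum that stays away
from zero at infinity. Some addition to the printed hypotheses is unavoidable,
even for single integrators. Like the original theorem, our result concerns the
two limits in~\eqref{eq:limits} and does not assert that the potentials converge.
It would be useful to know for which graphs passivity alone keeps the tension
bounded.

\begin{thebibliography}{10}
\bibitem{ZB} D.~Zelazo and M.~B\"urger, ``On the definiteness of the weighted
Laplacian and its connection to effective resistance,'' in \emph{Proc. IEEE Conf.
Decision and Control}, 2014.
\bibitem{CKG} Y.~Chen, S.~Z. Khong, and T.~T. Georgiou, ``On the definiteness of
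graph Laplacians with negative weights: Geometrical and passivity-based
approaches,'' in \emph{Proc. American Control Conf.}, 2016.
\bibitem{CZWS} H.~Chen, D.~Zelazo, X.~Wang, and L.~Shen, ``Convergence analysis of
signed nonlinear networks,'' arXiv:1810.11274, 2018.
\bibitem{Millar} W.~Millar, ``Some general theorems for non-linear systems
possessing resistance,'' \emph{Phil. Mag.}, ser.~7, vol.~42, pp. 1150--1160, 1951.
\bibitem{BM} R.~K. Brayton and J.~K. Moser, ``A theory of nonlinear networks. I,''
\emph{Quart. Appl. Math.}, vol.~22, pp. 1--33, 1964.
\bibitem{CW} L.~O. Chua and N.~N. Wang, ``Complete stability of autonomous nonlinear
networks,'' Univ. of California, Berkeley, Memo. ERL-M596, 1976.
\bibitem{SBH} A.~van der Schaft, B.~Besselink, and A.-M. Huijzer, ``Kron reduction
of nonlinear networks,'' arXiv:2403.00400, 2024.
\bibitem{HDL} M.~Homs-Dones, K.~Devriendt, and R.~Lambiotte, ``Nonlinear consensus
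on networks: Equilibria, effective resistance and trees of motifs,''
arXiv:2008.12022, 2020.
\bibitem{Khalil} H.~K. Khalil, \emph{Nonlinear Systems}, 3rd~ed. Prentice Hall, 2002.
\bibitem{Wolaver} D.~H. Wolaver, ``Proof in graph theory of the `no-gain' property
of resistor networks,'' \emph{IEEE Trans. Circuit Theory}, vol.~17, 1970.
\end{thebibliography}
\end{document}
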